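# STOCHASTIC PROGRAMS WITH FIXED RECOURSE: GENERALIZED INVERSES, THE POLAR MATRIX AND FEASIBLE BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a recourse matrix of full row rank $m$. A generalized inverse $G$ of $W$ certifies that a right-hand side $t$ is feasible whenever $Gt\ge0$. We ask how many generalized inverses it takes to certify every feasible $t$, and so to replace the polar matrix. In §3 this number is compared with the size of the polar matrix and is computed for complete recourse. In §4 we prove that, for determinantal weights derived from any feasible solution, the feasible bases carry at least a fraction $(2\pi)^{-m}$ of the total weight. It follows in §5 that any generalized inverse can be replaced by $O(26^m)$ bases, whatever the number of columns; an exponential factor is unavoidable. Section 6 gives matrices whose polar matrix has fewer than $2m$ rows but which require superexponentially many generalized inverses. In §7 the same method shows that, for points in general position in $R^d$, some point lies in at least a fraction $(4e)^{-(d+1)}$ of the simplices they span.

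## 1. Introduction

Wets (1974) gives two finite descriptions of the right-hand sides for which a recourse exists. The polar matrix describes them by inequalities, but produces no recourse. The basis decomposition theorem [Walkup and Wets (1969)] produces a recourse from a list of basis inverses, which may be very long.

A basis inverse is a very special generalized inverse. Any generalized inverse produces a recourse on some cone, and it may use all the columns at once. In footnote 4 of his survey, Wets reports that attempts to connect generalized inverses with the polar matrix had failed, and he doubts that an interesting connection exists. We consider families of inverses. *How many generalized inverses are needed to do the work of the polar matrix, and how many fewer can this be than the number of bases needed?*

We show that the saving over bases can be exponential in the number $m$ of rows and is never more than exponential. Carathéodory's theorem limits the saving only to $m^{O(m)}$. The improvement rests on an inequality for linear systems, Theorem 4.1. Its proof also yields a constant of simply exponential order in the first selection lemma of discrete geometry. The best earlier constants known to us, due to Gromov (2010) and his successors, have order $d^{-d+o(d)}$.

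Piecewise linear recourse rules are studied by Garstka and Wets (1974). The power of a single affine rule is the subject of Ben-Tal et al. (2004), Bertsimas and Goyal (2012) and the preprint arXiv:2612.13389. The Moore–Penrose inverse is an average of basis inverses weighted by squared determinants [Ben-Tal and Teboulle (1990)], but that identity does not say which of the bases are feasible. Closest in spirit to our inequality is the theorem of Barvinok and Rudelson (2024), which estimates the volume of a polyhedron within a factor exponential in the number of its equations. Borrowed techniques are credited where they occur.

A reader interested only in the geometric application can read §§2, 4 and 7. The letter $c$ denotes positive absolute constants, not always the same.

## 2. Statement of the problem

Once a decision $x$ has been made and the random element $\xi$ observed, the recourse problem is

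$$\min\{qy\mid Wy=t,\ y\ge0\},\qquad t=p(\xi)-T(\xi)x. \tag{2.1}$$

Throughout, $W$ is an $m\times n$ matrix of rank $m\ge 1$ with columns $w_1,\dots,w_n$. Problem (2.1) is feasible when $t$ lies in $\operatorname{pos}W=\{Wy\mid y\ge0\}$.

The *polar matrix* $W^*$ has one row for each facet of this cone, and $\operatorname{pos}W=\{t\mid W^*t\le0\}$. Let $l(W)$ be its number of rows. Since the cone has an interior, no two of these rows are proportional.

A *basis* is a set $B$ of $m$ indices for which $W_B$ is nonsingular. It is *feasible for* $t$ if $W_B^{-1}t\ge0$. A *generalized inverse* is a matrix $G$ with $WGW=W$, which here means $WG=I$. Put

$$C(G)=\{t\mid Gt\ge0\}\subset\operatorname{pos}W .$$

On $C(G)$, the rule $y=Gt$ is a feasible recourse. Adding zero rows to $W_B^{-1}$ gives a generalized inverse with $C(G)=\operatorname{pos}W_B$.

**DEFINITION 2.2.** A family of generalized inverses, or of bases, *covers* a set if the corresponding cones do. We write $\gamma(W)$ for the least number of generalized inverses that cover $\operatorname{pos}W$, and $\beta(W)$ for the least number of bases that do so.

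If $G_1,\dots,G_N$ cover $\operatorname{pos}W$, then $W^*t\le0$ holds exactly when $G_it\ge0$ for some $i$. Thus $\gamma(W)$ counts the linear pieces of the simplest rule, continuous or not, that finds a recourse whenever one exists.

**THEOREM 2.3.** *There is an absolute constant $c$ with the following properties.*

(i) *Let $G$ be a generalized inverse, and let $q$ be a fixed cost vector for which (2.1) is bounded below. There is a list of at most $c\,26^m$ bases which contains, for every $t\in C(G)$, a feasible basis $B$ with $q_BW_B^{-1}t\le qGt$.*

(ii) *For every $W$,*
$$l(W)/m\ \le\ \gamma(W)\ \le\ \beta(W)\ \le\ c\,26^m\,\gamma(W).$$

(iii) *For simple recourse, $W=(I,-I)$, one has $\gamma(W)=m+1$ and $\beta(W)=2^m$.*

The inequality $\gamma\le\beta$ is immediate. The first inequality in (ii) and part (iii) are proved in §3, and the rest in §5.

## 3. Generalized inverses and the polar matrix

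We begin with the restrictions imposed by the boundary of $\operatorname{pos}W$.

**THEOREM 3.1.** *If $G_1,\dots,G_N$ cover $\operatorname{pos}W$, then every row of $W^*$ is a nonzero multiple of a row of some $G_i$, and $l(W)\le mN$. If $\operatorname{pos}W$ is pointed and every $m$ columns are independent, then*
$$l(W)/m\le\gamma(W)\le\beta(W)\le l(W).$$

*Proof.* Say that $G$ *serves* a row $\sigma$ of $W^*$ if $C(G)$ meets the corresponding facet in a set of dimension $m-1$. Each facet is covered by the finitely many cones $C(G_i)$, so each row is served by some $G_i$.

Suppose that $G$, with rows $g_j$, serves $\sigma$. Let $J_\sigma=\{j\mid\sigma w_j<0\}$. Then
$$\sigma=\sigma WG=\sum_{j\in J_\sigma}(\sigma w_j)g_j .$$
If $t\in C(G)$ and $\sigma t=0$, this identity forces $g_jt=0$ for all $j\in J_\sigma$. Hence each of these $g_j$ is a multiple of $\sigma$. By the same identity at least one is nonzero; call its index $j(\sigma)$. This proves the first assertion.

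If $G$ serves another row $\sigma'$, then $j(\sigma)\notin J_{\sigma'}$, because $\sigma$ and $\sigma'$ are not proportional. Thus $\sigma'w_{j(\sigma)}=0$, while $\sigma w_{j(\sigma)}\ne0$. The rows served by $G$ are therefore linearly independent, and there are at most $m$ of them.

Under the additional hypotheses, each facet is generated by exactly $m-1$ columns. Given $t\in\operatorname{pos}W$, take the largest $\lambda$ for which $t-\lambda w_1\in\operatorname{pos}W$. This point lies on a facet not containing $w_1$. The columns of that facet, together with $w_1$, form a basis feasible for $t$. Hence $\beta(W)\le l(W)$. ∎

When the cone has no boundary, $\gamma$ is determined by topology.

**PROPOSITION 3.2.** *If $\operatorname{pos}W=R^m$, then $\gamma(W)=m+1$.*

*Proof.* If both $t$ and $-t$ lie in $C(G)$, then $Gt=0$ and so $t=0$. By the Lusternik–Schnirelmann theorem, whenever $m$ closed sets cover the unit sphere of $R^m$, one of them contains an antipodal pair. Hence $\gamma(W)\ge m+1$.

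Since $-\sum_jw_j\in\operatorname{pos}W$, there is a strictly positive $z$ with $Wz=0$. Let $a_0,\dots,a_m$ be the linear forms $-\sum_it_i,\ t_1,\dots,t_m$. Then $\max_ia_it\ge\delta|t|$ for some $\delta>0$. Fix a generalized inverse $G$ and put $G_i=G+\lambda za_i$. Each $G_i$ is a generalized inverse. If $\lambda$ is large enough, then $G_it\ge0$ whenever $i$ attains the maximum. ∎

For $W=(I,-I)$ the cones of the bases are the $2^m$ orthants, and all of them are needed. This proves Theorem 2.3(iii).

## 4. The weight of the feasible bases

Carathéodory's theorem asserts that the support of a feasible solution contains a basic feasible solution. We need to know that such solutions are plentiful. Write $y^B=\prod_{j\in B}y_j$.

**THEOREM 4.1.** *If $y\ge0$ and $t=Wy$, then*
$$\sum_{B\text{ feasible for }t}|\det W_B|\,y^B\ \ge\ (2\pi)^{-m}\sum_{B}|\det W_B|\,y^B .$$

Thus, when the right side is positive, a basis drawn with probability proportional to $|\det W_B|y^B$ is feasible with probability at least $(2\pi)^{-m}$. For a bounded nondegenerate system, the left side is the common denominator of the barycentric coordinates of Warren (1996) on the polytope of solutions.

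We first prove a lemma, by giving the recourse problem random costs.

**LEMMA 4.2.** *Let $t=\sum_{j=1}^nw_j$ and*
$$J=\int_{R^m}\exp\Big(-\tfrac12\sum_{j=1}^n|\sigma w_j|\Big)\,d\sigma .$$
*Then $\sum_{B\text{ feasible for }t}|\det W_B|\ge1/J$.*

*Proof.* Put $w_0=-t$ and $\widetilde W=(w_0,\dots,w_n)$. The columns of $\widetilde W$ sum to zero. For $q=(q_0,\dots,q_n)$ define
$$D(q)=\{\sigma\in R^m\mid\sigma\widetilde W\le q\},\qquad V(q)=\operatorname{vol}D(q).$$
If $\sigma\widetilde W\le0$, then $\sigma\widetilde W=0$ and so $\sigma=0$. Hence $D(q)$ is bounded. If all $q_j>0$, the origin is interior to $D(q)$, and $V(q)>0$.

The proof rests on the following invariance. Adding $\sigma\widetilde W$ to $q$ translates $D(q)$ and does not change $\sum_jq_j$.

Let $q_0,\dots,q_n$ be independent exponential variables of mean 1. Since $\sum_{j=0}^n\sigma w_j=0$, Fubini's theorem gives

$$EV=\int\exp\Big(-\sum_{j=0}^n(\sigma w_j)_+\Big)d\sigma=\int\exp\Big(-\tfrac12\sum_{j=0}^n|\sigma w_j|\Big)d\sigma\le J. \tag{4.3}$$

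For a basis $B\subset\{1,\dots,n\}$, let
$$\Omega_B=\{q>0\mid q_BW_B^{-1}\in D(q)\}.$$
Every $q>0$ belongs to $\Omega_B$ for some $B$ feasible for $t$. Indeed, (2.1) with costs $q_1,\dots,q_n$ is feasible and has nonnegative value, so it has a basis $B$ that is both primal and dual feasible. The multiplier $\sigma=q_BW_B^{-1}$ satisfies $\sigma w_j\le q_j$ for $j\ge1$. Also $\sigma w_0=-\sigma t\le0<q_0$, since $\sigma t$ is the optimal value.

Now fix $B$ and make the linear substitution
$$q=s+\sigma\widetilde W,\qquad s_j=0\quad(j\in B).$$
The new variables are $\sigma\in R^m$ and the $s_j$ with $j\in\{0,\dots,n\}\setminus B$. The Jacobian is $|\det W_B|$, and the density of $q$ becomes $e^{-\sum s_j}$.

On $\Omega_B$ we have $s\ge0$ and $V(s)=V(q)>0$. Moreover, $q>0$ implies $-\sigma\in D(s)$. Integrating first over $\sigma$, we obtain

$$E\Big[\frac{1_{\Omega_B}}{V}\Big]\le|\det W_B|\int_{s\ge0,\ V(s)>0}e^{-\sum s_j}\,\frac{\operatorname{vol}(-D(s))}{V(s)}\,ds\le|\det W_B|. \tag{4.4}$$

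By (4.3), Jensen's inequality and (4.4),
$$\frac1J\le\frac1{EV}\le E\frac1V\le\sum_{B\text{ feasible for }t}|\det W_B|.\qquad∎$$

*Proof of Theorem 4.1.* Delete the columns with $y_j=0$. If the remaining columns have rank less than $m$, both sides vanish. Otherwise replace $w_j$ by $y_jw_j$. This preserves the feasibility of each basis and reduces the theorem to the case where all $y_j=1$.

The zonotope $Z=\sum_j[-w_j/2,w_j/2]$ has volume $\sum_B|\det W_B|$. Its support function $\frac12\sum_j|\sigma w_j|$ is the norm whose unit ball is the polar body $Z^\circ$. Therefore $J=m!\operatorname{vol}Z^\circ$.

The Blaschke–Santaló inequality states that an origin-symmetric convex body satisfies $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\kappa_m^2$, where $\kappa_m$ is the volume of the Euclidean unit ball. (For this and the zonotope formula, see Schneider (2014).) Hence
$$\frac1J\ge\frac1{m!\,\kappa_m^2}\sum_B|\det W_B| .$$
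Finally, the duplication formula for the gamma function gives
$$m!\,\kappa_m^2=\frac{m!\,\pi^m}{\Gamma(m/2+1)^2}=(2\pi)^m\cdot\frac1\pi\int_0^\pi\sin^m\theta\,d\theta\le(2\pi)^m .$$
Lemma 4.2 completes the proof. ∎

*Remark.* The set $D(q)$ is the zero cell of a Poisson hyperplane process. For a symmetric distribution of directions the process is stationary, and the computations of $EV$ and $E(1/V)$, as well as the use of the Blaschke–Santaló inequality, are classical [Schneider and Weil (2008), §10.4]. The point here is that columns summing to zero are enough, and that any feasible solution supplies such columns.

**Example 4.5.** Let $W=(I,-I)$. Give the first $m$ components of $y$ the value $1+\varepsilon$ and the others the value 1. Only one basis is feasible, and its share of the weight is $((1+\varepsilon)/(2+\varepsilon))^m$. Thus the number $2\pi$ in Theorem 4.1 cannot be replaced by one smaller than 2. We do not know whether 2 suffices.

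## 5. Replacing a rule by bases

The weights in Theorem 4.1 depend on $y$. When $y$ is produced by a simple rule, they lie in a linear space of small dimension, and a single distribution on the bases can serve for all $y$.

**THEOREM 5.1.** *Let $Y\subset R^n_+$. Suppose that the homogeneous polynomials of degree $m$, restricted to $Y$, form a space of dimension at most $h$, where $h\ge1$. Put $H=m(2\pi)^mh$.*

(i) *There is a probability distribution $\nu$ on the bases such that, for every $y\in Y$, the bases feasible for $Wy$ have probability at least $1/H$.*

(ii) *The set $WY$ is covered by at most $c\,m^2H\log H$ bases.*

*Proof.* (i) For $1\le r\le m$, let $Y_r$ consist of those $y\in Y$ whose supporting columns span a space of dimension $r$. For a set $I$ of $r$ indices, let $v_I$ be the $r$-dimensional volume of the parallelotope generated by the columns in $I$. For $y\in Y_r$, define a probability vector on these sets by
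$$P_y(I)=v_Iy^I\Big/\sum_{|I'|=r}v_{I'}y^{I'} .$$
Apply Theorem 4.1 inside the span of the supporting columns. It shows that $P_y$ gives mass at least $(2\pi)^{-r}$ to the independent sets $I$ with $Wy\in\operatorname{pos}W_I$.

Let $k$ be the dimension of the span of the vectors $P_y$, $y\in Y_r$. By equality of row and column rank, $k$ is also the dimension of the span of the functions $y\mapsto v_Iy^I$ on $Y_r$. Multiplication by the positive function $(\sum_jy_j)^{m-r}$ turns these into homogeneous polynomials of degree $m$. Hence $k\le h$.

We now use Auerbach's device of maximizing a determinant, as in the barycentric spanners of Awerbuch and Kleinberg (2008). If $Y_r$ is nonempty, choose $P_1,\dots,P_k$ in the compact closure of $\{P_y\mid y\in Y_r\}$ with the largest absolute determinant in this $k$-dimensional space. By Cramer's rule, every $P_y$ is a combination of them with coefficients in $[-1,1]$. Consequently, componentwise,
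$$P_y\le\omega_r:=P_1+\dots+P_k .$$
The measure $\omega_r$ has mass at most $h$ and is carried by independent sets. Put $\omega_r=0$ if $Y_r$ is empty.

Extend each independent set to a basis in some fixed way, and transfer the masses of $\omega_1,\dots,\omega_m$ to these bases. For every $y\in Y_r$, the bases feasible for $Wy$ receive mass at least $(2\pi)^{-m}$. Add mass arbitrarily until the total is $mh$, and divide by $mh$ to obtain $\nu$. If $y$ belongs to no $Y_r$, then $Wy=0$ and every basis is feasible.

(ii) We use the $\varepsilon$-net theorem [Haussler and Welzl (1987); Matoušek (2002), §10.2]. It states that, for a family of subsets of a finite probability space with VC-dimension at most $v\ge1$, and for $0<\varepsilon\le\frac12$, some set of at most $c\,(v/\varepsilon)\log(1/\varepsilon)$ points meets every member of probability at least $\varepsilon$.

Consider the family of sets $\{B\mid W_B^{-1}t\ge0\}$, $t\in R^m$. The inverses of $v$ bases supply $vm$ linear forms in $t$. By Sauer's lemma for half-spaces, the set of forms that are nonnegative at $t$ takes at most
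$$\sum_{i\le m}\binom{vm}{i}\le(ev)^m$$
values. If the $v$ bases are shattered, then $2^v\le(ev)^m$, and so $v\le cm^2$. Apply the theorem to $\nu$ with $\varepsilon=1/H$. ∎

**COROLLARY 5.2.** *If $Y\subset R^n_+$ lies in a linear subspace of dimension at most $m+1$, then $WY$ is covered by at most $c\,m^4(8\pi)^m$ bases.*

*Proof.* The forms of degree $m$ in $m+1$ variables have dimension $\binom{2m}{m}\le4^m$. Take $h=4^m$. ∎

*Completion of the proof of Theorem 2.3.* Adjoin the cost row and a slack column:
$$\widehat W=\begin{pmatrix}W&0\\ q&1\end{pmatrix},\qquad Y=\{(Gt,0)\mid t\in C(G)\}.$$
The matrix $\widehat W$ has rank $m+1$. By Corollary 5.2, the set $\widehat WY$ is covered by at most $c\,m^4(8\pi)^m$ bases $\widehat B$ of $\widehat W$. List every basis of $W$ contained in one of them. Each $\widehat B$ contributes at most $m+1$ bases. Since $8\pi<26$, the list has at most $c\,26^m$ members.

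Let $t\in C(G)$. One of the sets $\widehat B$ supports a vector $(y,s)\ge0$ with $Wy=t$ and $qy+s=qGt$. The columns of $W$ indexed by $\widehat B$ have rank $m$. Problem (2.1), restricted to these columns, is feasible and bounded below, with value at most $qGt$. An optimal basis of the restricted problem is in the list. This proves (i).

Applying (i) with $q=0$ to each member of a smallest covering family gives the last inequality in (ii). ∎

*Remark.* For comparison, Carathéodory's theorem can be applied to the matrix identity $I=\sum_jw_jg_j$. It yields a generalized inverse with at most $m^2$ nonzero rows whose cone contains $C(G)$. This gives only the bound $\binom{m^2}{m}\le(em)^m$.

Corollary 5.2 also applies to the feasibility test by lower bounds in Wets (1974), §5. Suppose that $\operatorname{pos}I\subset\operatorname{pos}W$ and that, for a given $x$, all the vectors $p(\xi)-T(\xi)x$ dominate some $\alpha\in\operatorname{pos}W$ componentwise. They then lie in a cone with $m+1$ generators, all in $\operatorname{pos}W$. Hence $c\,26^m$ bases provide a recourse for every outcome.

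Exponential growth in Theorem 2.3(i) is necessary even for pointed cones and the Moore–Penrose inverse.

**Example 5.3.** Let $m=d+1\ge2$, and let the columns of $W$ be $(1,\pm e_i)$, $i=1,\dots,d$. The Moore–Penrose inverse gives $y_{\pm i}=t_0/(2d)\pm t_i/2$. Its cone contains the $2^d$ points $(d,\pm1,\dots,\pm1)$.

A basis contains both columns for exactly one $i$, and one column for each other $i$. It is therefore feasible for at most two of these points. At least $2^{m-2}$ bases are needed.

We do not know whether the ratio $\beta/\gamma$ for a whole pointed cone can be exponential.

## 6. Small polar matrices and complicated rules

Theorem 5.1 converts lower bounds for bases into lower bounds for more general rules. We use it to show that the estimate $\gamma\le l$ of Theorem 3.1 fails badly without general position.

Let $a,r\ge1$, $d=ar$ and $m=d+1$. Let $P\subset R^d$ be the product of $r$ copies of the simplex $\operatorname{conv}(0,e_1,\dots,e_a)$. The columns of $W$ are the vectors $(1,v)$, where $v$ is a vertex of $P$. This is the matrix of the axial transportation problem with $r$ indices, written with independent rows. It has
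$$n=(a+1)^r,\qquad l(W)=r(a+1)<2m .$$

**THEOREM 6.1.** *For this matrix, let $t=(1,z)$ with $z$ uniform on $P$. Let $y_1(t),\dots,y_N(t)$ be vectors of rational functions, each written with a common denominator and with numerators of degree at most $D$, where $D\ge1$. The probability that some $y_i(t)$ is a feasible recourse is at most*
$$N\,(cD/\sqrt r)^m .$$
*In particular, $\gamma(W)\ge(\sqrt r/c)^m$.*

*Proof.* We start with the volume estimate familiar from triangulations of cubes. Each column has length at most $\sqrt{r+1}$. By Hadamard's inequality, a given basis is feasible with probability
$$\frac{|\det W_B|\,(a!)^r}{d!}\le(r+1)^{m/2}\Big(\frac er\Big)^d\le\Big(\frac c{\sqrt r}\Big)^m .$$
Here we used $a!\le a^a$, $d!\ge(d/e)^d$ and $r\le2^m$.

Fix $i$. Let $S$ be the set of $t$ at which $y_i(t)$ is defined and feasible, and let $Y=y_i(S)$. A form of degree $m$, evaluated at $y_i(t)$, is a polynomial in $t$ of degree at most $mD$ divided by a fixed function. Theorem 5.1 therefore applies with
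$$h=\binom{mD+m}{m}\le(e(D+1))^m,$$
so that $H\le(cD)^m$. By part (i) of that theorem,
$$1_S(t)\le H\sum_B\nu(B)\,1_{\operatorname{pos}W_B}(t).$$
Take expectations and sum over $i$. The last assertion is the case $D=1$. ∎

For $a=1$, the random components of the right-hand side are independent and uniform, and a recourse always exists. The polar matrix has $2m-2$ rows, yet $m^{m/2-o(m)}$ generalized inverses are required. For a large fixed $r$, both $W$ and $W^*$ have size polynomial in $m$, while $\gamma(W)\ge2^m$.

## 7. The number of feasible bases

If the right-hand side may be chosen, the weights in Lemma 4.2 can be removed. We use two published results.

(a) [Forster (2002); see also Barthe (1998).] If every $m$ of the $n\ge m$ vectors $w_j\in R^m$ are independent, there is a nonsingular $A$ such that the unit vectors $u_j=Aw_j/|Aw_j|$ satisfy $\sum_ju_ju_j^T=(n/m)I$.

(b) [The Brascamp–Lieb inequality, in the form of Ball (1989).] If unit vectors $u_j$ and numbers $\lambda_j>0$ satisfy $\sum_j\lambda_ju_ju_j^T=I$, then for nonnegative integrable functions $f_j$,
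$$\int_{R^m}\prod_jf_j(\sigma u_j)^{\lambda_j}\,d\sigma\le\prod_j\Big(\int_Rf_j\Big)^{\lambda_j}.$$

**THEOREM 7.1.** *If every $m$ columns of $W$ are independent, there is a right-hand side $t$ such that $W_B^{-1}t$ is strictly positive for at least $(n/4m)^m$ bases $B$.*

*Proof.* The assertion is unchanged by a nonsingular linear transformation and by positive scaling of the columns. We may therefore assume that the columns are the unit vectors $u_j$ of (a). Apply (b) with $\lambda_j=m/n$ and $f_j(s)=e^{-n|s|/(2m)}$. This gives
$$\int\exp\Big(-\tfrac12\sum_j|\sigma u_j|\Big)d\sigma\le\Big(\frac{4m}n\Big)^m .$$

Given $0<\varepsilon<1$, choose $y_j\in[1-\varepsilon,1]$ so that $t=\sum_jy_ju_j$ lies on no hyperplane spanned by $m-1$ columns. Then $W_B^{-1}t$ is strictly positive for every feasible $B$.

Apply Lemma 4.2 to the columns $y_ju_j$. Their determinants have absolute value at most 1, and their integral $J$ is at most $(1-\varepsilon)^{-m}(4m/n)^m$. The number of feasible bases is therefore at least $(1-\varepsilon)^m(n/4m)^m$. Since this number is an integer, the assertion follows for small enough $\varepsilon$. ∎

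**COROLLARY 7.2.** *For any $n\ge d+1$ points in general position in $R^d$, some point is interior to at least*
$$\Big(\frac{n}{4(d+1)}\Big)^{d+1}\ \ge\ (4e)^{-(d+1)}\binom n{d+1}$$
*of the $d$-simplices they span.*

*Proof.* Apply Theorem 7.1, with $m=d+1$, to the columns $(1,z_j)$, where the $z_j$ are the given points. The first coordinate of $t$ is positive and can be normalized to 1. The displayed inequality follows from $\binom nm\le(en/m)^m$. ∎

That some point lies in a fraction of the simplices depending only on $d$ is the first selection lemma of Boros and Füredi (1984) and Bárány (1982). Gromov (2010) obtained, as $n\to\infty$, the fraction $2d/((d+1)(d+1)!)$. The refinements of Matoušek and Wagner (2014) and of Král', Mach and Sereni (2012) leave its order $d^{-d+o(d)}$ unchanged. Those bounds are better than ours in small dimensions.

In the other direction, Bukh, Matoušek and Nivasch (2010) construct sets for which no point lies in more than $(n/(d+1))^{d+1}+O(n^d)$ simplices. Corollary 7.2 is thus asymptotically within a factor $4^{d+1}$ of the best possible, and the optimal fraction is $e^{-\Theta(d)}$. The best base of the exponential remains undetermined here, as it does in Theorems 2.3 and 4.1.
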